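\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\newcommand{\br}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\WB}{\mathrm{WB}}
\newcommand{\PB}{\mathrm{PRWB}}
\newcommand{\RB}{\mathrm{RPRWB}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\bal}{\pmb{\alpha}}
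\newcommand{\bbe}{\pmb{\beta}}
\newcommand{\bom}{\pmb{\omega}}

\begin{document}

\title{The Exact Relaxation Gap of\\ Projection Robust Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection robust Wasserstein barycenter (PRWB) averages $m$ probability measures on $\br^d$ by comparing each of them with the barycenter on its own worst $k$-dimensional subspace. Huang, Ma and Lai, who introduced the model, compute a relaxation (RPRWB) that uses one subspace for all the measures. This paper determines how much the relaxation loses. For uniform weights, the worst-case ratio of the two optimal values is exactly $m$ for every $1\le k<d$. Thus the full loss occurs in the plane, and it occurs when the projection discards a single dimension. For general weights the ratio is an explicit constant in $(m-1,m]$. No rescaling and no other projection dimension gives a better approximation. If the common subspace has dimension $r$ with $k\le r<d$, the worst-case ratio is $\Theta(1+mk/r)$. The extremal examples use three projections to force every candidate barycenter to behave like a mixture of the inputs.
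\end{abstract}

\keywords{Wasserstein Barycenter, Projection Robust Wasserstein Distance, Relaxation Gap}

\section{Introduction}

The Wasserstein barycenter (WB) \cite{AC} is a standard way to average probability measures while respecting the geometry of the space on which they live. In high dimension it is hard to compute \cite{AB}, and the distances that define it are hard to estimate from samples. This has led to models that look at the measures only through low-dimensional projections.

Huang, Ma and Lai \cite{HML} proposed two such models. The PRWB is the barycenter for the projection robust Wasserstein (PRW) distance. It involves one $k$-dimensional subspace for each of the $m$ inputs. The RPRWB is obtained from it by making these subspaces equal and by choosing the subspace before the barycenter. The algorithms, complexity bounds and experiments of \cite{HML} all concern the RPRWB, and no bound is given there on the distance between the two models. One might hope for a bound in terms of $d/k$, which does hold for Dirac inputs. We show that there is none, and we find the best bound exactly. It depends only on the weights, and it limits what any algorithm for the RPRWB, even an exact one, can report about the PRWB value.

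\textbf{Related work:} The PRW distance is due to \cite{PC,NR}, and its sample complexity is studied in \cite{NR,Lin}. Its min-max relaxation is within a factor $\sqrt{d/k}$ of the Wasserstein distance \cite{PC}. For the ordinary WB with $n$ atoms, a random projection to dimension $O(\log n)$ preserves the cost, however many inputs of polynomial size there are \cite{ISZ}. Restricting the WB to the supports of the inputs loses at most a factor $2$ \cite{Bor}, and our upper bounds refine the variance computation behind this fact. We know of no earlier bound on the gap between the PRWB and the RPRWB. The closest result concerns $m=2$, where the gap would vanish if the PRW distance were geodesic. It is not geodesic for $k=1$ by \cite{KT}; see \cite{PS} for the sliced distance. Our constructions use three known ideas. Common mass can hide an atom from every projection, as in \cite[Section 4.2]{Zig}. Perturbations that are visible from different directions can be superimposed, as in \cite{NS}. Finally, point sets with equal row and column sums are the switching configurations of discrete tomography \cite{Rys}.

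\textbf{Contributions:} We prove the following.

(i) For all weights $\bom$ and all $1\le k<d$, the worst-case ratio of the PRWB value to the RPRWB value equals an explicit constant $\kappa(\bom)\in(m-1,m]$, which is $m$ for uniform weights (Theorem \ref{thm:main}). The same constant is optimal for fixed supports that contain the data. For arbitrary fixed supports the ratio is unbounded (Corollary \ref{cor:fixed}).

(ii) If the relaxation may use a subspace of dimension $r$, where $k\le r<d$, the worst-case ratio is $\Theta(1+mk/r)$ (Theorem \ref{thm:r}). A bounded ratio therefore needs $r=\Omega(\min\{mk,d\})$. Moreover, $r=k$ is the only choice for which a two-sided comparison exists (Corollary \ref{cor:r}).

(iii) A loss of order $m$ already occurs for regular polygons with $2m^3$ vertices, each with one vertex pushed outward (Proposition \ref{prop:polygon}).

\section{Projection Robust Wasserstein Distance and Barycenter}

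This section fixes the notation. Let $[m]=\{1,\dots,m\}$, let $\Delta^m$ be the probability simplex, and let $\G_k$ be the set of $k$-dimensional linear subspaces of $\br^d$. All measures are nonnegative and finite, with finite second moment. For $\mu,\nu$ of equal mass, $\W^2(\mu,\nu)$ is the minimum of $\int\|x-y\|^2d\pi$ over measures $\pi$ with marginals $\mu$ and $\nu$. With $\proj_E$ the orthogonal projector onto $E$, the PRW distance is
\[
\PC_k(\mu,\nu):=\max_{E\in\G_k}\W_E(\mu,\nu),\qquad \W_E(\mu,\nu):=\W(\proj_E\mu,\proj_E\nu).
\]
Throughout, $m\ge2$ and $\bom\in\Delta^m$ has positive entries. For inputs $\bmu=\{\mu^l\}_{l\in[m]}$ of equal mass, put
\[
\WB(\bmu):=\inf_\nu\sum_{l=1}^m\omega^l\W^2(\mu^l,\nu),\qquad
\WB_E(\bmu):=\inf_\nu\sum_{l=1}^m\omega^l\W_E^2(\mu^l,\nu)=\WB(\proj_E\bmu).
\]
The optimal values of the two models of \cite{HML} are
\begin{equation}\label{eq:models}
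\PB_k(\bmu):=\inf_\nu\sum_{l=1}^m\omega^l\PC_k^2(\mu^l,\nu),\qquad
\RB_k(\bmu):=\max_{E\in\G_k}\WB_E(\bmu).
\end{equation}
Clearly $\RB_k\le\PB_k$. We write $\PB_k^Y$ and $\RB_k^Y$ for the fixed-support values, in which $\nu$ must be supported on a given finite set $Y$. Multiplying all inputs by a constant multiplies all these values by that constant. Ratios are unaffected, so we do not normalize our examples to have mass one.

\section{The Relaxation Gap}

We allow the relaxation its own projection dimension $r$. The model of \cite{HML} has $r=k$.

\begin{definition}
The relaxation gap $\Gamma_{\bom}(k,r,d)$ is the least $\Gamma\in[0,\infty]$ such that $\PB_k(\bmu)\le\Gamma\cdot\RB_r(\bmu)$ for all inputs $\bmu$ on $\br^d$.
\end{definition}

For $z\in\br^m$, let $\bar z=\sum_i\omega^iz_i$ and $\Var(z)=\sum_i\omega^i(z_i-\bar z)^2$. Let $\mathcal S=\{z:\bar z=0,\ \Var(z)=1\}$. For $\lambda\in\Delta^m$ and $l\in[m]$, define
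\begin{equation}\label{eq:kappa}
D_l(\lambda,z):=\Big(\sum_{i=1}^m\lambda_i(z_l-z_i)^2\Big)^{1/2},\quad
\Lambda_l(\lambda):=\max_{z\in\mathcal S}D_l(\lambda,z)^2,\quad
\kappa(\bom):=\min_{\lambda\in\Delta^m}\sum_{l=1}^m\omega^l\Lambda_l(\lambda).
\end{equation}
For the Dirac measures $\delta_{z_1},\dots,\delta_{z_m}$ on the line, $\Var(z)$ is the WB value and $D_l(\lambda,z)$ is the distance from $\delta_{z_l}$ to the mixture $\sum_i\lambda_i\delta_{z_i}$. Using a mixture as the barycenter gives the following upper bound.

\begin{proposition}\label{prop:upper}
Let $\lambda$ attain the minimum in \eqref{eq:kappa}. For all inputs $\bmu$, the mixture $\nu_\lambda=\sum_i\lambda_i\mu^i$ satisfies
\[
\sum_{l=1}^m\omega^l\PC_k^2(\mu^l,\nu_\lambda)\le\kappa(\bom)\,\RB_k(\bmu).
\]
\end{proposition}

The next proposition locates the constant.

\begin{proposition}\label{prop:kappa}
If $\omega^1$ is a largest weight, then
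\[
m-1<\sum_{l=2}^m\frac1{1-\omega^l}\le\kappa(\bom)\le m .
\]
In particular, $\kappa(\bom)=m$ for uniform weights. If $m=2$, then $\kappa(\bom)=1/\omega^1$.
\end{proposition}

\begin{remark}\label{rem:dirac}
For Dirac inputs $\mu^l=\delta_{x_l}$, both models are solved by the Dirac measure at the weighted mean. Hence $\PB_k$ is the trace of the weighted covariance matrix of the $x_l$, and $\RB_r$ is the sum of its $r$ largest eigenvalues. For $r=k$ the ratio is at most $d/k$, and it is $1$ when $k\ge m-1$. Proposition \ref{prop:upper} ignores both $d$ and $k$, and its barycenter creates no new support points. Our main result is that it is nevertheless optimal.
\end{remark}

\section{The Screening and Staircase Constructions}

This section gives the two constructions behind the lower bounds. The first makes the RPRWB value small. The second keeps the PRWB value large. We regard $\br^{k+1}$ as a coordinate subspace of $\br^d$, and all hyperplanes pass through the origin.

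\subsection{Screening by a Common Background}

If all inputs share many atoms along a segment, mass can cross the segment almost for free, because each atom only has to move to the next one. It is enough that the atoms fill the segment after projection.

\begin{definition}
Let $S\subset\br^d$. Two finitely supported measures are $S$-equivalent if their difference is a finite sum $\sum_ic_i(\delta_{u_i}-\delta_{v_i})$ in which each $c_i>0$ and each segment $[u_i,v_i]$ lies in $S$.
\end{definition}

We write $\bal+\tau$ for $\{\alpha^l+\tau\}_{l\in[m]}$.

\begin{lemma}[Screening]\label{lem:screen}
Let $\bal$ consist of finitely supported measures of equal mass on $\br^{k+1}$, let $K\subset\br^{k+1}$, and let $V'>V\ge0$. Suppose that for every hyperplane $E$ of $\br^{k+1}$ there are measures $\beta^l$ that are $(\proj_EK)$-equivalent to $\proj_E\alpha^l$ and satisfy $\WB(\bbe)\le V$. Then there is a finitely supported measure $\tau$ on $K$ with $\RB_k(\bal+\tau)\le V'$.
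\end{lemma}

\subsection{The Staircase Construction}\label{sec:stair}

Fix a finite nonempty set $Z\subset\mathcal S$. For each $z\in Z$ we create $N$ directions in which the inputs look like $\delta_{\eta z_1},\dots,\delta_{\eta z_m}$. The RPRWB chooses its barycenter after the direction and pays about $\eta^2$. The PRWB must use one barycenter for all directions. Three further directions, in which the inputs are almost indistinguishable, will force this barycenter to behave like a mixture.

\paragraph{The strips.} Fix an integer $N\ge1$. Let $J=N|Z|$, and let $z^1,\dots,z^J$ list every element of $Z$ exactly $N$ times. Put $n=mJ$ and $\gamma=1/(40n^2)$. Let $\eta>0$ satisfy $3\eta\|z\|_\infty\le\gamma$ for all $z\in Z$. Split $[n]$ into $J$ blocks by writing
\[
t(j,i)=(j-1)m+i,\qquad j\in[J],\ i\in[m],
\]
and let $\xi_j=(j-1)m+(m+1)/2$ be the midpoint of block $j$. Define the affine functions
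\[
g_j(x)=2\gamma\big(x^2-(x-\xi_j)^2\big),\qquad h_j(x,y)=\frac{y-x-g_j(x)}{c_j},
\]
where $c_j\in(1,2)$ is chosen so that $\|\nabla h_j\|=1$. Strip $j$ is the set $\{|h_j|<\gamma\}\subset\br^2$. The strips have distinct slopes $1+4\gamma\xi_j>1$.

\paragraph{The atoms.} For $t=t(j,i)$, put $y_t=t+g_j(t)+c_j\eta z^j_i$. Define the planar points
\[
a_t=(t,y_t)\quad(t\in[n]),\qquad
b_t=\begin{cases}(-n,\,y_t),&1\le t\le m,\\ (t-m,\,y_t),&m<t\le n,\\ (t-m,\,2n+1),&n<t\le n+m.\end{cases}
\]
For each $i\in[m]$, the sequence $b_i,a_i,b_{i+m},a_{i+m},\dots,b_{i+n}$ is a staircase whose steps are alternately horizontal and vertical. Input $l$ uses the points $a_t$ of staircase $l$ and the points $b_t$ of all the others:
\begin{equation}\label{eq:alpha}
\alpha^l=\sum_{t\in[n],\ t\equiv l\ (\mathrm{mod}\ m)}\delta_{a_t}\ +\sum_{t\in[n+m],\ t\not\equiv l\ (\mathrm{mod}\ m)}\delta_{b_t}.
\end{equation}

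\paragraph{The background region.} Let $I=\big(\{0,m\}\cup[n+1,n+m]\big)+[-\frac1{10},\frac1{10}]$, a union of three disjoint real intervals. Define
\begin{align*}
K_0&=\{x\le-10n,\ y\ge10n\}\ \cup\ \{xy>0,\ \min(|x|,|y|)\ge10n,\ y-x\in(-\infty,-10n]\cup I\},\\
K_1&=K_0\setminus\textstyle\bigcup_{j\in[J]}\{|h_j|<\gamma\}.
\end{align*}
Write points of $\br^{k+1}$ as $(p,w)$ with $p=(x,y)\in\br^2$ and $w\in\br^{k-1}$. Place each $\alpha^l$ in the plane $w=0$, and set
\[
K=(K_1\times\{0\})\ \cup\ \{(p,w):\|w\|\ge1\}.
\]
For $k=1$ the second set is empty. The next two lemmas state what the construction achieves.

\begin{lemma}\label{lem:small}
There is a finitely supported measure $\tau$ on $K$ with $\RB_k(\bal+\tau)\le(1+\eta)\eta^2$.
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
For every $C>0$ there are $\eta_0,C'>0$, depending only on $m,Z,N,C$, with the following property. Let $\eta\le\eta_0$, let $\tau$ be any finitely supported measure on $K$, and let $\bmu=\bal+\tau$. For every measure $\nu$ on $\br^d$ with $\PC_k^2(\mu^1,\nu)\le C\eta^2$, there is a $\lambda\in\Delta^m$ such that
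\[
\PC_k(\mu^l,\nu)\ge\eta\Big(\max_{z\in Z}D_l(\lambda,z)-\sqrt{2C/N}-C'\eta\Big)\qquad\text{for all }l\in[m].
\]
\end{lemma}

The constants in Lemma \ref{lem:rigid} do not depend on $\tau$, whose mass may be very large. The same $\lambda$ serves all $l$ and all $z$.

\section{Gap Analysis}

We now state the main results. All proofs are in the appendices. The first theorem and its corollary treat the relaxation as it is defined in \cite{HML}.

\begin{theorem}\label{thm:main}
For all $1\le k<d$ and all weights $\bom$,
\[
\Gamma_{\bom}(k,k,d)=\kappa(\bom).
\]
In particular, the gap is exactly $m$ for uniform weights. It is approached by finitely supported inputs in $\br^{k+1}$.
\end{theorem}

\begin{corollary}\label{cor:fixed}
Let $1\le k<d$. If $Y$ contains the supports of the inputs, then
\[
\RB_k^Y(\bmu)\le\PB_k^Y(\bmu)\le\kappa(\bom)\,\RB_k^Y(\bmu),
\]
and no smaller constant is valid for all such $\bmu$ and $Y$. Without the condition on $Y$, no finite constant is valid.
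\end{corollary}

The second theorem and its corollary treat other projection dimensions.

\begin{theorem}\label{thm:r}
Let $1\le k\le r<d$ and $s=\min\{m,\lfloor r/k\rfloor\}$. For all weights $\bom$,
\[
\frac m{2s}\le\Gamma_{\bom}(k,r,d)\le\frac ms+1 .
\]
\end{theorem}

\begin{corollary}\label{cor:r}
Let $1\le k<d$ and $r\in[d]$. Suppose that $0<C_1\le C_2<\infty$ and
\[
C_1\,\RB_r(\bmu)\le\PB_k(\bmu)\le C_2\,\RB_r(\bmu)
\]
for all inputs on $\br^d$. Then $r=k$ and $C_2/C_1\ge\kappa(\bom)$.
\end{corollary}

\begin{remark}
In \cite{HML} the common subspace is thought of as collecting the $m$ individual ones. Theorem \ref{thm:r} supports this view when $r\ge mk$, where the gap is at most $2$, and shows that a dimension of this order is necessary. Of the two steps in the relaxation, sharing the subspace is the costly one. Indeed, \eqref{eq:group} below with $G=[m]$ shows that exchanging $\inf_\nu$ and $\max_E$ loses at most a factor $2$.
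\end{remark}

\begin{remark}
Both values in \eqref{eq:models} are continuous for $\W$, by (F2) in Appendix \ref{app:prelim}. The two theorems therefore remain true if the inputs must have smooth densities, or must be uniform measures on equally many points.
\end{remark}

\section{An Explicit Example}

Lemma \ref{lem:screen} uses compactness and does not bound the number of atoms. The following example shows that polynomially many atoms suffice for a loss of order $m$. Let $n=2m^3$, and let $\tau$ put unit mass on each vertex of a regular $n$-gon inscribed in the unit circle. Let $\theta_1,\dots,\theta_m$ be equally spaced vertices, and set
\[
\mu^l=\tau-\delta_{\theta_l}+\delta_{(1+\rho)\theta_l},\qquad\rho=4/m^2 .
\]

\begin{proposition}\label{prop:polygon}
With uniform weights, these planar inputs satisfy $\PB_1(\bmu)\ge\frac m{12}\,\RB_1(\bmu)>0$.
\end{proposition}

\section{Conclusion}

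We have determined the worst-case ratio between the PRWB and RPRWB values for all weights and all $1\le k<d$. It grows linearly with the number of inputs and does not improve as $k$ approaches $d$. For a common subspace of dimension $r>k$ we have found the ratio only up to an absolute constant. When $k=1$ and $r<m\le d+1$, Dirac measures at the vertices of a regular simplex with uniform weights give $(m-1)/r$, which is within $2$ of our upper bound. The exact constant for $r>k$, and the least support size that produces a loss of order $m$, remain open.

\appendix

\section{Preliminaries on Optimal Transport}\label{app:prelim}

We use the existence of optimal couplings, the gluing lemma and the triangle inequality for $\W$ \cite{Vil}. The triangle inequality passes to $\W_E$ and $\PC_k$. We also use four elementary facts.

\begin{itemize}
\item[(F1)] Couplings can be added, so $\W^2(\sum_i\mu_i,\sum_i\nu_i)\le\sum_i\W^2(\mu_i,\nu_i)$. In particular, $\WB_E(\bmu+\tau)\le\WB_E(\bmu)$.

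\item[(F2)] By the triangle and Minkowski inequalities, $|\WB(\bmu)^{1/2}-\WB(\tilde\bmu)^{1/2}|\le\max_l\W(\mu^l,\tilde\mu^l)$, and likewise for $\PB_k$ and $\RB_k$. Also $\W^2(\proj_E\mu,\proj_{E'}\mu)\le\|\proj_E-\proj_{E'}\|^2\int\|x\|^2d\mu$. Hence $\W_E$ and $\WB_E$ are continuous in $E$.

\item[(F3)] A $1$-Lipschitz map does not increase $\W$ or $\WB$. Hence $\W_E$ and $\WB_E$ are monotone in $E$, and $\RB_k$ is nondecreasing in $k$. For inputs supported in $\br^{k+1}$, the maximum defining $\RB_k$ is attained at a hyperplane of $\br^{k+1}$. Indeed, each $E\in\G_k$ is orthogonal to some nonzero $v\in\br^{k+1}$, and $\proj_E=\proj_E\circ\proj_{E'}$ on $\br^{k+1}$ for $E'=v^\perp\cap\br^{k+1}$.

\item[(F4)] $\W^2(\mu,\nu)\ge\int\dist(y,\supp\mu)^2\,d\nu(y)$.
\end{itemize}

\section{Proof of Propositions \ref{prop:upper} and \ref{prop:kappa}}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
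We may assume that the inputs have mass one. Fix a subspace $E$ and a probability measure $\nu$. By the gluing lemma there are random vectors $X^0\sim\proj_E\nu$ and $X^l\sim\proj_E\mu^l$ such that every pair $(X^l,X^0)$ is optimally coupled. Put $\bar X=\sum_{i=1}^m\omega^iX^i$. Then
\begin{equation}\label{eq:glue}
\BE\sum_{i=1}^m\omega^i\|X^i-\bar X\|^2\le\BE\sum_{i=1}^m\omega^i\|X^i-X^0\|^2=\sum_{i=1}^m\omega^i\W_E^2(\mu^i,\nu).
\end{equation}
By translation and scaling, $D_l(\lambda,z)^2\le\Lambda_l(\lambda)\Var(z)$ for all $z\in\br^m$. Applying (F1), and then this inequality in each coordinate, gives
\[
\W_E^2(\mu^l,\nu_\lambda)\le\sum_{i=1}^m\lambda_i\BE\|X^l-X^i\|^2\le\Lambda_l(\lambda)\,\BE\sum_{i=1}^m\omega^i\|X^i-\bar X\|^2 .
\]
Insert \eqref{eq:glue}, take the infimum over $\nu$, and then take the maximum over $E\in\G_k$. This yields $\PC_k^2(\mu^l,\nu_\lambda)\le\Lambda_l(\lambda)\RB_k(\bmu)$. Summing with weights $\omega^l$ proves the claim.
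\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
For $z\in\mathcal S$, the Cauchy--Schwarz inequality gives
\[
(\omega^lz_l)^2=\Big(\sum_{i\ne l}\omega^iz_i\Big)^2\le(1-\omega^l)(1-\omega^lz_l^2).
\]
This rearranges to $\omega^lz_l^2\le1-\omega^l$, which is Samuelson's inequality. Hence $D_l(\bom,z)^2=z_l^2+1\le1/\omega^l$, and the choice $\lambda=\bom$ gives $\kappa(\bom)\le m$.

The coordinate vector $e_l$ has $\Var(e_l)=\omega^l(1-\omega^l)$ and $D_l(\lambda,e_l)^2=1-\lambda_l$. Therefore
\[
\sum_l\omega^l\Lambda_l(\lambda)\ge\sum_l\frac{1-\lambda_l}{1-\omega^l},
\]
and the right side is smallest at $\lambda=e_1$. For $m=2$, every $z$ is a multiple of $e_l$ plus a constant vector, so this inequality is an equality.
\end{proof}

\section{Proof of Lemma \ref{lem:screen}}

\begin{proof}
Fix a hyperplane $E$ and an integer $Q\ge1$. For each $l$, write $\proj_E\alpha^l-\beta^l=\sum_ic_i(\delta_{u_i}-\delta_{v_i})$ as in the definition of equivalence. Put
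\[
u_{i,q}=u_i+\frac qQ(v_i-u_i),\qquad\tau^l=\sum_ic_i\sum_{q=0}^Q\delta_{u_{i,q}},\qquad
\chi=\proj_E\alpha^l+\sum_ic_i\delta_{v_i}=\beta^l+\sum_ic_i\delta_{u_i}.
\]
Then
\[
\proj_E\alpha^l+\tau^l=\chi+\sum_ic_i\sum_{q=0}^{Q-1}\delta_{u_{i,q}},\qquad
\beta^l+\tau^l=\chi+\sum_ic_i\sum_{q=1}^{Q}\delta_{u_{i,q}}.
\]
Leaving $\chi$ in place and moving $u_{i,q}$ to $u_{i,q+1}$ shows that the squared distance between these measures is at most $\sum_ic_i\|u_i-v_i\|^2/Q$.

Every $u_{i,q}$ has a preimage in $K$. So there is a finitely supported $\tau_E$ on $K$ with $\proj_E\tau_E=\sum_l\tau^l$. By (F1) and (F2),
\[
\WB_E(\bal+\tau_E)^{1/2}\le\WB(\bbe+\proj_E\tau_E)^{1/2}+O(Q^{-1/2})\le V^{1/2}+O(Q^{-1/2}).
\]
Choose $Q$ so that $\WB_E(\bal+\tau_E)<V'$. By continuity, $\WB_{E'}(\bal+\tau_E)<V'$ for all $E'$ in a neighborhood of $E$. Finitely many of these neighborhoods cover the compact set of hyperplanes. Let $\tau$ be the sum of the corresponding measures $\tau_E$. By (F1), $\WB_{E'}(\bal+\tau)<V'$ for every hyperplane $E'$ of $\br^{k+1}$, and (F3) finishes the proof.
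\end{proof}

\section{Proof of Lemmas \ref{lem:small} and \ref{lem:rigid}}

We use the notation of Section \ref{sec:stair}. We first record the geometry of the atoms.

\begin{lemma}\label{lem:geom}
We have $|y_t-t|\le1/10$ for all $t\in[n]$. For every $l\in[m]$:
\begin{itemize}
\item[(a)] $\alpha^l$ has mass $1$ on each of the lines $x=t$ and $y=y_t$, $t\in[n]$, and mass $m-1$ on each of the lines $x=-n$ and $y=2n+1$. These values determine its two marginals.
\item[(b)] The image of $\alpha^l$ under $y-x$ is supported on $I$. It gives the three intervals of $I$ the masses $J$, $(J-1)(m-1)$ and $2(m-1)$.
\item[(c)] $h_j(a_{t(j,i)})=\eta z^j_i$ for all $i$ and $j$. All atoms of $\alpha^l$ other than $a_{t(j,l)}$ satisfy $h_j\ge\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\in[n]$, both $t^2$ and $(t-\xi_j)^2$ lie in $[0,n^2]$, so $|g_j(t)|\le2\gamma n^2=1/20$. Also $|c_j\eta z^j_i|\le\gamma\le1/20$. This gives the first claim.

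The line $y=y_t$ contains $a_t$ and $b_t$, and the line $x=t$ contains $a_t$ and $b_{t+m}$. By \eqref{eq:alpha}, $\alpha^l$ charges exactly one point of each pair. The lines $x=-n$ and $y=2n+1$ each contain one point $b_t$ from every residue class. This proves (a).

The value of $y-x$ is within $1/10$ of $0$ at $a_t$, within $1/10$ of $m$ at $b_t$ for $m<t\le n$, and within $1/10$ of $[n+1,n+m]$ at the other points $b_t$. Counting gives (b).

The first part of (c) is the definition of $y_t$. If $t$ lies in a block $j'\ne j$, then $|t-\xi_j|\ge(m+1)/2$ and $|t-\xi_{j'}|\le(m-1)/2$. Hence
\[
c_jh_j(a_t)\ge g_{j'}(t)-g_j(t)-\gamma=2\gamma\big((t-\xi_j)^2-(t-\xi_{j'})^2\big)-\gamma\ge(2m-1)\gamma\ge c_j\gamma .
\]
Finally, $g_j(x)\le2\gamma x^2\le1/20$ for $|x|\le n$, so $c_jh_j(b_t)\ge m-\frac1{10}-\frac1{20}\ge c_j\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We check the hypothesis of Lemma \ref{lem:screen} with $V=\eta^2$. Let $E=v^\perp$, where $v=(v',v'')\in\br^2\times\br^{k-1}$. If the measures $\proj_E\alpha^l$ are all $(\proj_EK)$-equivalent, we take $\beta^l=\proj_E\alpha^1$ and get $\WB(\bbe)=0$. This applies when $v''\ne0$, since every line parallel to $v$ then meets $\{\|w\|\ge1\}$, so that $\proj_EK=E$.

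Now let $v''=0$. The plane $w=0$ projects onto a line in $E$. A point of that line belongs to $\proj_EK$ if the planar line through it with direction $v'=(v_1,v_2)$ meets $K_1$.

A line with $v_1v_2<0$ contains a ray in the first part of $K_0$. A line with $v_1v_2>0$ and $v_1\ne v_2$ contains a ray in the second part, on the side where $y-x\to-\infty$. A line $y-x=u$ with $u\in I$ also contains a ray in the second part. Any ray eventually leaves every strip to which it is not parallel. There are four cases.

\emph{Case 1: $v'$ is horizontal or vertical.} The projections of the $\alpha^l$ coincide by Lemma \ref{lem:geom}(a).

\emph{Case 2: $v'$ is parallel to $(1,1)$.} Every line $y-x=u$ with $u\in I$ meets $K_1$. The projections are equivalent by Lemma \ref{lem:geom}(b).

\emph{Case 3: $v'$ is parallel to strip $j$.} Use $h_j$ as an isometric coordinate on the image line. Every line $h_j=u$ with $u\ge\gamma$ misses strip $j$ and is parallel to no other strip, so it meets $K_1$. Let $M$ be the common mass of the $\alpha^l$. By Lemma \ref{lem:geom}(c), the projection of $\alpha^l$ is equivalent to $\beta^l=\delta_{\eta z^j_l}+(M-1)\delta_\gamma$. By (F1), $\WB(\bbe)\le\eta^2\Var(z^j)=\eta^2$.

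\emph{Case 4: any other direction.} Every line with direction $v'$ meets $K_1$, so the projections are equivalent.
\end{proof}

For a measure $\nu$ on $\br^d=\br^2\times\br^{k-1}\times\br^{d-k-1}$, let $\nu^\flat$ be the measure on $\br^2$ obtained by restricting $\nu$ to $\{\|w\|<1/2\}$ and keeping the coordinate $p$. For $k=1$ no restriction is made. In Lemma \ref{lem:rigid}, $(\mu^l)^\flat$ is $\alpha^l$ plus a measure on $K_1$. The next lemma reduces the proof to the plane.

\begin{lemma}\label{lem:planar}
Let $h$ be an affine function on $\br^2$ with $\|\nabla h\|=1$, and let $S\subset\br$ contain $h(K_1\cup\supp\alpha^l)$. Then:
\begin{itemize}
\item[(a)] $\int\min\{\dist(h(p),S),\frac12\}^2\,d\nu^\flat(p)\le\PC_k^2(\mu^l,\nu)$.
\item[(b)] If $\dist(c,S)\ge1/4$ and $H$ is $\{h>c\}$ or $\{h\le c\}$, then $|\nu^\flat(H)-(\mu^l)^\flat(H)|\le16\,\PC_k^2(\mu^l,\nu)$.
\end{itemize}
\end{lemma}

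\begin{proof}
The map that sends a point of $\br^d$ to $(h(p),w)\in\br^k$ is an orthogonal projection of rank $k$ followed by an isometry. So the images of $\mu^l$ and $\nu$ have a coupling of cost at most $\PC_k^2(\mu^l,\nu)$. The image of $\mu^l$ is supported on $T=(S\times\{0\})\cup\{\|w\|\ge1\}$.

A point $(u,w)$ with $\|w\|<1/2$ is at distance at least $\min\{\dist(u,S),1/2\}$ from $T$. So (a) follows from (F4).

For (b), let $U=h(H)\times\{\|w\|<1/2\}$. The images of $\nu$ and $\mu^l$ give $U$ the masses $\nu^\flat(H)$ and $(\mu^l)^\flat(H)$. Every point of $T$ is at distance at least $1/4$ from the boundary of $U$. Thus each coupled pair with exactly one point in $U$ costs at least $1/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
The constants in $O(\cdot)$ depend only on $m,Z,N,C$. Put $\Omega=\{u\in\br:|u|\ge10n\}$ and
\[
S_1=\{-n\}\cup[n]\cup\Omega,\qquad S_2=\{y_1,\dots,y_n,2n+1\}\cup\Omega,\qquad S_3=I\cup\Omega .
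\]
On $K_1\cup\supp\alpha^1$, the functions $x$, $y$ and $y-x$ take values in $S_1$, $S_2$ and $S_3$. Call a planar point \emph{regular} if these three functions are within $1/10$ of the respective sets. Apply Lemma \ref{lem:planar}(a) with $l=1$ to $x$, $y$ and $(y-x)/\sqrt2$. It shows that the points that are not regular have $\nu^\flat$-mass $O(\eta^2)$.

\emph{Step 1: separating the staircases from the background.} Define
\[
\sigma(u)=\mathbf 1\{u>5n\}-\mathbf 1\{u\le-5n\},\qquad F(x,y)=\sigma(x)-\sigma(y)+2\cdot\mathbf 1\{y-x>5n\}.
\]
The function $F$ vanishes on $\supp\alpha^1$ and on both parts of $K_0$. It is a combination of five indicators of half-planes, and Lemma \ref{lem:planar}(b) applies to each. Hence
\begin{equation}\label{eq:F}
\int F\,d\nu^\flat=O(\eta^2).
\end{equation}
At a regular point, each of $|x|$ and $|y|$ is either at most $3n$ or at least $9n$. So $\sigma(y)>\sigma(x)$ implies $y-x\ge6n$. It follows that $F\ge0$ at every regular point. If exactly one of $\sigma(x)$ and $\sigma(y)$ is zero, then $F$ is odd, so $F\ge1$ at such a regular point. Also $F\ge-2$ everywhere. With \eqref{eq:F}, this shows that the points at which exactly one of $\sigma(x)$ and $\sigma(y)$ is zero have $\nu^\flat$-mass $O(\eta^2)$.

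\emph{Step 2: locating the remaining mass.} Let $A_t$ and $B_t$ be the closed axis-parallel squares of side $1/5$ centered at $a_t$ and $b_t$. They are pairwise disjoint. Let $(x,y)$ be regular with $\sigma(x)=\sigma(y)=0$. Then $x$ is within $1/10$ of some $u\in\{-n\}\cup[n]$. Likewise, $y$ is within $1/10$ of $y_v$ for some $v\in[n]\cup\{2n+1\}$, where we set $y_{2n+1}=2n+1$. Since $|y-x|\le6n$, regularity puts $y-x$ within $1/10$ of $I$. The integer $v-u$ is within $3/10$ of $y-x$, hence within $1/2$ of $\{0,m\}\cup[n+1,n+m]$, and so it belongs to this set. There are four possibilities.
\begin{itemize}
\item If $u,v\in[n]$, then $v-u<n$, so $v-u\in\{0,m\}$ and $(u,y_v)$ is $a_v$ or $b_v$.
\item If $u=-n$ and $v\in[n]$, then $v-u=n+v>n$, so $v\le m$ and $(u,y_v)=b_v$.
\item If $u\in[n]$ and $v=2n+1$, then $v-u>n$, so $u>n-m$ and $(u,y_v)=b_{u+m}$.
\item If $u=-n$ and $v=2n+1$, then $v-u=3n+1>n+m$, which is excluded.
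\end{itemize}
So $(x,y)$ lies in one of the squares. Together with Step 1, this gives
\begin{equation}\label{eq:squares}
\nu^\flat\Big(\{\sigma(x)\sigma(y)=0\}\setminus\big(\textstyle\bigcup_tA_t\cup\bigcup_tB_t\big)\Big)=O(\eta^2).
\end{equation}

\emph{Step 3: finding the mixture weights.} Consider the bands $\{t-\frac12<y\le t+\frac12\}$ for $t\in[n]$ and $\{t-\frac12<x\le t+\frac12\}$ for $t\in\{-n\}\cup[n]$. They lie in $\{\sigma(x)\sigma(y)=0\}$ and miss $K_1$. Their endpoints are at distance at least $1/4$ from $S_2$ and $S_1$, respectively. By Lemma \ref{lem:planar}(b), Lemma \ref{lem:geom}(a) and \eqref{eq:squares}, for all $t\in[n]$,
\begin{gather*}
\nu^\flat(A_t)+\nu^\flat(B_t)=1+O(\eta^2),\qquad\nu^\flat(A_t)+\nu^\flat(B_{t+m})=1+O(\eta^2),\\
\sum_{i=1}^m\nu^\flat(B_i)=m-1+O(\eta^2).
\end{gather*}
The first two relations give $\nu^\flat(A_{t+m})=\nu^\flat(A_t)+O(\eta^2)$ for $t\le n-m$. The first and third give $\sum_{i=1}^m\nu^\flat(A_i)=1+O(\eta^2)$. For small $\eta$ we may therefore define $\lambda_i=\nu^\flat(A_i)/\sum_{i'=1}^m\nu^\flat(A_{i'})$. Then $\lambda\in\Delta^m$ and
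\begin{equation}\label{eq:lambda}
\nu^\flat(A_{t(j,i)})=\lambda_i+O(\eta^2)\qquad\text{for all }j\in[J],\ i\in[m].
\end{equation}

\emph{Step 4: choosing a block in which the mass has barely moved.} For $p=(x,y)\in A_t$ we have $\|p-a_t\|^2=\dist(x,S_1)^2+\dist(y,S_2)^2$, and both distances are at most $1/10$. Lemma \ref{lem:planar}(a) gives
\[
\sum_{t=1}^n\int_{A_t}\|p-a_t\|^2\,d\nu^\flat\le2C\eta^2 .
\]
Fix $z\in Z$. There are $N$ blocks $j$ with $z^j=z$, so one of them satisfies
\begin{equation}\label{eq:block}
\sum_{i=1}^m\int_{A_{t(j,i)}}\|p-a_{t(j,i)}\|^2\,d\nu^\flat\le2C\eta^2/N .
\end{equation}

Fix this $j$ and any $l\in[m]$. By Lemma \ref{lem:geom}(c) and the definition of $K_1$, Lemma \ref{lem:planar} applies with $h=h_j$ and $S=\{\eta z_l\}\cup\{|u|\ge\gamma\}$. So the $1$-Lipschitz function $f(p)=\min\{\dist(h_j(p),S),1/2\}$ satisfies $\|f\|_{L^2(\nu^\flat)}\le\PC_k(\mu^l,\nu)$. Since $3\eta\|z\|_\infty\le\gamma$, we have $f(a_{t(j,i)})=\eta|z_i-z_l|$. Hence
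\[
\eta|z_i-z_l|\le f(p)+\|p-a_{t(j,i)}\|\qquad\text{for }p\in A_{t(j,i)}.
\]
Minkowski's inequality on $\bigcup_iA_{t(j,i)}$ and \eqref{eq:block} yield
\[
\eta\Big(\sum_{i=1}^m\nu^\flat(A_{t(j,i)})(z_i-z_l)^2\Big)^{1/2}\le\PC_k(\mu^l,\nu)+\eta\sqrt{2C/N}.
\]
By \eqref{eq:lambda}, the left side is at least $\eta\,(D_l(\lambda,z)-O(\eta))$. Since $z\in Z$ and $l\in[m]$ were arbitrary, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition \ref{prop:upper}. For the lower bound, fix $0<\epsilon<1/3$. We choose $Z$, $N$, $\eta$ and $\tau$ in this order.

Let $Z$ be a finite $(\epsilon/2)$-net of the compact set $\mathcal S$ for $\|\cdot\|_\infty$. Each $D_l(\lambda,\cdot)$ is a seminorm bounded by $2\|\cdot\|_\infty$. Hence $\max_{z\in Z}D_l(\lambda,z)\ge\Lambda_l(\lambda)^{1/2}-\epsilon$ for all $l$ and $\lambda$. Put $C=m/\omega^1$ and take $N\ge2C/\epsilon^2$. Take $\eta\le\epsilon$ so small that Lemma \ref{lem:rigid} applies and $C'\eta\le\epsilon$. Finally take $\tau$ from Lemma \ref{lem:small}, and let $\bmu=\bal+\tau$. Then $\RB_k(\bmu)\le(1+\epsilon)\eta^2$.

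Let $\nu$ be any measure with the same mass as the inputs. If $\PC_k^2(\mu^1,\nu)>C\eta^2$, then
\[
\sum_l\omega^l\PC_k^2(\mu^l,\nu)>m\eta^2\ge\kappa(\bom)\eta^2 .
\]
Otherwise Lemma \ref{lem:rigid} gives a $\lambda\in\Delta^m$ with $\Lambda_l(\lambda)^{1/2}\le\PC_k(\mu^l,\nu)/\eta+3\epsilon$ for all $l$. By Minkowski's inequality,
\[
\kappa(\bom)^{1/2}\le\Big(\sum_l\omega^l\Lambda_l(\lambda)\Big)^{1/2}\le\frac1\eta\Big(\sum_l\omega^l\PC_k^2(\mu^l,\nu)\Big)^{1/2}+3\epsilon .
\]
The two cases together show that $\PB_k(\bmu)\ge(\kappa(\bom)^{1/2}-3\epsilon)^2\eta^2$. Therefore
\[
\Gamma_{\bom}(k,k,d)\ge\frac{(\kappa(\bom)^{1/2}-3\epsilon)^2}{1+\epsilon},
\]
and we let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
If $Y$ contains the supports, then $\nu_\lambda$ is feasible. So $\PB_k^Y\le\kappa(\bom)\RB_k\le\kappa(\bom)\RB_k^Y$. The inequality $\RB_k^Y\le\PB_k^Y$ is immediate.

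For optimality, take finitely supported inputs from Theorem \ref{thm:main}. Let $Q$ be the convex hull of their supports, and let $Y$ be a finite $\epsilon$-net of $Q$ that contains the supports. Fix $E$ and $\nu$. Push $\proj_E\nu$ forward by the nearest-point map onto $\proj_EQ$. This map is $1$-Lipschitz and fixes the projected inputs, so no distance increases. Then move each point by at most $\epsilon$ into $\proj_EY$, and lift the result to $Y$. This shows $(\RB_k^Y)^{1/2}\le\RB_k^{1/2}+\epsilon$. Since $\PB_k^Y\ge\PB_k$ and $\epsilon$ is arbitrary, the constant cannot be lowered.

Finally, let all inputs be $\delta_0$, and let $Y$ be a finite $\epsilon$-net of the unit sphere. For each $E\in\G_k$, some point of $Y$ is within $\epsilon$ of $E^\perp$, so $\RB_k^Y\le\epsilon^2$. For every $\nu$ on $Y$, the mean of $\W_E^2(\delta_0,\nu)=\int\|\proj_Ey\|^2d\nu$ over a uniformly random $E$ is $k/d$. So $\PB_k^Y\ge k/d$.
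\end{proof}

\section{Proof of Theorem \ref{thm:r} and Corollary \ref{cor:r}}

We use the following consequence of the triangle and Cauchy--Schwarz inequalities. For $i\ne l$ and every $\nu$,
\begin{equation}\label{eq:pair}
\omega^i\PC_k^2(\mu^i,\nu)+\omega^l\PC_k^2(\mu^l,\nu)\ge\frac{\PC_k^2(\mu^i,\mu^l)}{1/\omega^i+1/\omega^l}.
\end{equation}
The same holds with $\W$ in place of $\PC_k$.

\begin{proof}[Proof of Theorem \ref{thm:r}]
\emph{Upper bound.} Assume that the inputs have mass one, and let $\bar\mu=\sum_i\omega^i\mu^i$. With the random vectors of Appendix \ref{app:upper},
\[
\W_E^2(\mu^l,\bar\mu)\le\sum_i\omega^i\BE\|X^l-X^i\|^2=\BE\|X^l-\bar X\|^2+\BE\sum_i\omega^i\|X^i-\bar X\|^2 .
\]
By \eqref{eq:glue}, for every subspace $E$ and every $G\subset[m]$,
\begin{equation}\label{eq:group}
\sum_{l\in G}\omega^l\W_E^2(\mu^l,\bar\mu)\le\Big(1+\sum_{l\in G}\omega^l\Big)\WB_E(\bmu).
\end{equation}
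Let $E_l\in\G_k$ attain $\PC_k(\mu^l,\bar\mu)$. If $|G|=s$, some $E\in\G_r$ contains every $E_l$ with $l\in G$. So (F3) and \eqref{eq:group} give
\[
\sum_{l\in G}\omega^l\PC_k^2(\mu^l,\bar\mu)\le\Big(1+\sum_{l\in G}\omega^l\Big)\RB_r(\bmu).
\]
Averaging over all $G$ of size $s$ yields $\frac sm\PB_k(\bmu)\le(1+\frac sm)\RB_r(\bmu)$.

\emph{Lower bound.} We work in $\br^{r+1}$. For $j\in[m]$, let $E_j$ be spanned by the vectors $(1,u,\dots,u^r)$ with $u=(j-1)k+1,\dots,jk$. Any $r+1$ vectors of this form with distinct $u$ are independent. So $\dim E_j=k$, and a hyperplane contains at most $s$ of the $E_j$. Choose unit vectors $\theta_j\in E_j$. With indices taken modulo $m$, define $z^j\in\br^m$ by
\[
z^j=\frac1{q_j}\Big(\frac{e_j}{\omega^j}-\frac{e_{j+1}}{\omega^{j+1}}\Big),\qquad q_j=\Big(\frac1{\omega^j}+\frac1{\omega^{j+1}}\Big)^{1/2}.
\]
Then $z^j\in\mathcal S$ and $z^j_j-z^j_{j+1}=q_j$. Let $\zeta=\max_j\|z^j\|_\infty$, put $o_j=(jL,0,\dots,0)$, and define the segments and cylinders
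\[
T_j=o_j+[-\zeta,\zeta]\theta_j,\qquad U_j=\{x\in\br^{r+1}:\|\proj_{E_j}(x-o_j)\|<3\zeta\}.
\]
No $E_j$ is orthogonal to the first coordinate axis. So for large $L$ the segment $T_j$ misses $U_i$ whenever $i\ne j$. Set
\[
\alpha^l=\sum_{j=1}^m\delta_{o_j+z^j_l\theta_j},\qquad K=\br^{r+1}\setminus\bigcup_jU_j .
\]

Let $E=v^\perp$ be a hyperplane, and suppose that $E_j\not\subset E$ and $x\in T_j$. If $E_i\subset E$, then $i\ne j$ and $U_i$ is invariant along $v$, so the line $x+\br v$ misses $U_i$. If $E_i\not\subset E$, the line meets $U_i$ in a bounded set. So the line meets $K$, which shows $\proj_ET_j\subset\proj_EK$.

Obtain $\beta^l$ from $\proj_E\alpha^l$ by moving atom $j$ to $\proj_Eo_j$ for every $j$ with $E_j\not\subset E$. These two measures are $(\proj_EK)$-equivalent. The candidate barycenter $\sum_j\delta_{\proj_Eo_j}$ gives $\WB(\bbe)\le\sum_{j:E_j\subset E}\Var(z^j)\le s$. By Lemma \ref{lem:screen} with $r$ in place of $k$, for every $\epsilon>0$ there is a $\tau$ on $K$ such that $\bmu=\bal+\tau$ has $\RB_r(\bmu)\le s+\epsilon$.

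The only atom of $\mu^{j+1}$ in $U_j$ is $o_j+z^j_{j+1}\theta_j$. After projection onto $E_j$, the unit atom $o_j+z^j_j\theta_j$ of $\mu^j$ is therefore at distance at least $\min\{q_j,2\zeta\}=q_j$ from the support of $\mu^{j+1}$. By (F4), $\PC_k(\mu^j,\mu^{j+1})\ge q_j$. Summing \eqref{eq:pair} over the pairs $(j,j+1)$, $j\in[m]$, gives $2\,\PB_k(\bmu)\ge m$. Now let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:r}]
Suppose that $r\ne k$, and let $q=\min\{k,r\}<d$. In $\br^{q+1}$, let $K$ be the unit sphere, $\alpha^1=\delta_0$, and $\alpha^l=\delta_a$ for $l\ge2$, where $\|a\|=1/2$. The projection of $K$ onto a hyperplane is its unit ball, so Lemma \ref{lem:screen} applies with $V=0$. For every $\epsilon>0$ it gives inputs $\bmu=\bal+\tau$ with $\RB_q(\bmu)\le\epsilon$. By (F4), $\W(\mu^1,\mu^2)\ge1/2$. So \eqref{eq:pair} gives $\RB_{q+1}(\bmu)=\WB(\bmu)\ge c$ for a constant $c>0$ that depends only on $\bom$.

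If $r<k$, then $\RB_r\le\epsilon$ and $\PB_k\ge\RB_k\ge c$, so $C_2$ cannot exist. If $r>k$, then $\RB_r\ge c$ and $\PB_k\le m\epsilon$ by Propositions \ref{prop:upper} and \ref{prop:kappa}, so $C_1$ cannot exist. Hence $r=k$. Theorem \ref{thm:main} now gives $C_2\ge\kappa(\bom)$. Distinct Dirac inputs on a line give $C_1\le1$, by Remark \ref{rem:dirac}.
\end{proof}

\section{Proof of Proposition \ref{prop:polygon}}

\begin{proof}
Since $1-\cos u\ge4u^2/\pi^2$ on $[0,\pi/2]$, we have $(1+\rho)\cos(\pi/m)\le1-\rho^2<1$.

In direction $\theta_l$, the measure $\mu^l$ has a unit atom at $1+\rho$, while every other input is supported in $(-\infty,1]$. By (F4), $\PC_1(\mu^l,\mu^i)\ge\rho$ for $i\ne l$. Summing \eqref{eq:pair} over the cyclic pairs $(l,l+1)$ gives $\PB_1(\bmu)\ge\rho^2/4$. In particular $\RB_1(\bmu)>0$, by Proposition \ref{prop:upper}.

Now fix a unit vector $\theta$, let $E=\br\theta$, and use $\tau$ as the barycenter. Call $l$ exposed if $(1+\rho)|\langle\theta,\theta_l\rangle|>1$. An exposed $\theta_l$ makes an angle less than $\pi/m$ with $\theta$ or with $-\theta$. So at most two indices are exposed, and for them $\W_E^2(\mu^l,\tau)\le\rho^2$.

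For any other $l$, the segment from $\langle\theta,\theta_l\rangle$ to $(1+\rho)\langle\theta,\theta_l\rangle$ lies in $[-1,1]$ and has length at most $\rho$. The projected vertices in its interior belong to both measures, and they cut it into pieces of length at most $2\pi/n$. Moving one unit of mass across each piece gives $\W_E^2(\mu^l,\tau)\le2\pi\rho/n\le\rho^2/m$. Altogether,
\[
\RB_1(\bmu)\le\frac1m\Big(2\rho^2+m\cdot\frac{\rho^2}m\Big)=\frac{3\rho^2}m\le\frac{12}m\,\PB_1(\bmu).\qedhere
\]
\end{proof}

\end{document}
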